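# Learning Up to the Stability Bound of Oja's PCA Subspace Rule for Gaussian and Related Inputs of Large Effective Rank

Claude

*Autonomous unpublished manuscript*

Oja's subspace rule with the gain $\gamma/|x_k|^2$ is known to be stable for $\gamma\le2$. We prove that it also learns for every fixed $0<\gamma<2$. The inputs are i.i.d. linear mixtures of independent log-concave sources, with effective rank above a threshold that depends only on $\gamma$. From any nondegenerate start of norm at most one, the time-averaged mean reconstruction error comes within a constant factor of the optimum. The factor depends only on $\gamma$, and no eigenvalue gap is needed. Up to an additive term that vanishes as the effective rank grows, the best such factor lies between $2/(2-\gamma)$ and $(2+\gamma)/(2-\gamma)$. The result fails at $\gamma=2$. For $\gamma>2$ and nonsingular inputs of dimension at least two, the weights are almost surely unbounded from a generic start.

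## 1 Introduction

Oja's (1989) subspace rule adapts an $L\times M$ weight matrix, $L\ge M$, toward the principal component (PCA) subspace of the inputs $x_k$ without explicit orthonormalization. With the gain $\gamma/|x_k|^2$ it reads

$$W_{k+1}=W_k+\gamma\,(I-W_kW_k^T)\,u_ku_k^TW_k,\qquad u_k=x_k/|x_k|. \tag{1.1}$$

Here $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ will denote the spectral norm.

Karhunen (1994) proved that (1.1) preserves the bound $\|W_k\|^2\le2$ when $0\le\gamma\le2$. His simulation with two neurons suggests that much of this range is useless. The weights converged for $\gamma=1$, fluctuated strongly for $\gamma=1.3$, and showed no convergence just below 2. This raises the question of which stable gains actually solve the PCA problem, and how accurately.

The available theory mostly concerns small gains or other algorithms. Delmas and Cardoso (1998) found the steady state of the subspace rule to first order in the gain. Chou and Wang (2020) obtained global rates for one neuron, with a gain proportional to the eigenvalue gap. For the explicitly orthonormalized algorithm with suitably tuned gains there are global guarantees, some of them gap-free (Allen-Zhu and Li 2017; Huang *et al.* 2021; Gu *et al.* 2026; Pham *et al.* 2026). High-dimensional limits are known for a fixed number of components (Wang *et al.* 2018). Closest to our question, Zhang and Balzano (2016) and Tang (2019) proved convergence with nondecaying steps on data of exactly low rank, for algorithms that keep the weights orthonormal. To our knowledge, no earlier accuracy guarantee covers (1.1) up to its stability bound.

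We show that the failure seen in the simulation is an effect of small dimension. For the input model of Section 2, every $\gamma\in(0,2)$ works once the effective rank is large enough. The proof shows that the squared output norm seldom exceeds one, although Karhunen's bound allows it to reach two. The limiting error is computed in Section 3 for spectra with a widely spread tail, and converse results are given in Section 4.

Two ingredients have precedents. Determinants, including weighted ones, were used as progress measures by De Sa *et al.* (2015) and Zhang and Balzano (2016). The trace balance (2.11) is modeled on the energy argument for adaptive filters (Yousef and Sayed 2001).

## 2 The Main Theorem

Throughout, the $x_k$ are independent copies of $x=Ag$. The matrix $A\neq0$ is fixed, and the coordinates of $g$ are independent, with log-concave densities, mean zero and variance one. This includes all centered Gaussian inputs and uniform distributions on centered parallelepipeds. The covariance is $R=AA^T$, and its *effective rank* is $d=\operatorname{tr}R/\|R\|$. We scale the inputs so that $\operatorname{tr}R=1$.

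Let $S=E\,uu^T$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_L$, whose sum is one. Let the columns of $V$ be $M$ leading orthonormal eigenvectors. The reconstruction error and its minimum are

$$J(W)=E\,|u-WW^Tu|^2,\qquad \delta=\min_WJ(W)=\sum_{i>M}\lambda_i .$$

For a function $f$ of the weights and a horizon $n$, write

$$\langle f\rangle=\frac1n\sum_{k=1}^n\mathbb E f(W_k),$$

where $\mathbb E$ averages over the whole input sequence.

**Theorem 1.** *For each $\gamma\in(0,2)$ there are constants $d_0$ and $C$, depending only on $\gamma$, with the following property. Suppose that the inputs follow the model above with $d\ge d_0$, that $\|W_1\|\le1$, and that $V^TW_1$ is nonsingular. Put $\Lambda=M-\log[\det(V^TW_1)^2]$. Then for all $n\geq1$,*

$$\langle J\rangle\le C\Big(\delta+\frac\Lambda n\Big) \tag{2.1}$$

*and*

$$\langle J\rangle\le\frac{2+\gamma}{2-\gamma}\,\delta+C\Big(\frac1{\sqrt d}+\frac\Lambda n\Big). \tag{2.2}$$

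*If moreover $R$ has rank $M$, then $W_kW_k^T$ converges almost surely to the orthogonal projector onto the range of $R$.*

For uniformly random orthonormal initial weights, the chi-square factorization of Gaussian determinants gives $\mathbb E\Lambda=O(M\log(2L/M))$. Thus the transient bound involves no eigenvalues. The theorem is informative when the network can capture a substantial part of the variance, which requires $M$ to be at least of order $d$.

We prove the theorem through four lemmas. The letters $c,C$ denote positive constants that depend only on $\gamma$, and $d$ is assumed large. We use the eigenvectors $e_1,\dots,e_L$ of $S$ as coordinates, and put

$$\rho=\lambda_1,\qquad h=2-\gamma .$$

A prime denotes the value after one step. The symbols $E$, $\operatorname{Var}$ and the $L^j$ norms $\|\cdot\|_j$ refer to the current input, with $W$ fixed. We write $t_\pm=\max(\pm t,0)$ and $\log_-t=(\log t)_-$.

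### 2.1 Estimates for the Inputs

We use two known facts. First, a nonzero polynomial $f$ of degree at most four in a log-concave random vector satisfies

$$\|f\|_j\le C_j\|f\|_1,\qquad \Pr(|f|\le t\|f\|_1)\le Ct^{1/4},$$

with constants independent of the dimension (Carbery and Wright 2001). Second, a log-concave density with identity covariance is bounded by a constant depending only on the dimension (Lovász and Vempala 2007).

**Lemma 1.** *We have $cR\preceq S\preceq CR$, and hence $c/d\le\rho\le C/d$. Every even polynomial $p(u)$ of degree at most four satisfies*

$$\|p\|_4\le C\|p\|_1,\qquad \|p\|_2\ge c\rho^2|p(e_1)|, \tag{2.3}$$

$$E\log|p|\ge\log\|p\|_2-C, \tag{2.4}$$

$$E\log|p|\ge\log|Ep|-C\operatorname{Var}(p)/(Ep)^2\qquad(Ep\ne0). \tag{2.5}$$

*Every $L\times L$ matrix $F$ satisfies*

$$\operatorname{Var}(u^TFu)\le C\sum_{i,j}\lambda_i\lambda_jF_{ij}^2+C\rho\,(\operatorname{tr}SF)^2. \tag{2.6}$$

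**Proof.** Let $\Gamma$ be an independent $33\times L$ standard Gaussian matrix. Since $E\|\Gamma R\Gamma^T-I\|_F^2\le C/d$, the event $\Gamma R\Gamma^T\succeq I/2$ has probability at least $1/2$. For such $\Gamma$, the density of $\Gamma x$ is at most $C$. For fixed $x$, we have $|\Gamma x|\le12|x|$ with probability at least $3/4$. Hence $\Pr(|x|\le t)\le Ct^{33}$, and $E|x|^{-32}\le C$.

On the sphere, $p$ agrees with a homogeneous quartic, so we may write $p(u)=p(x)/|x|^4$. Hölder's inequality and the Carbery–Wright bounds give

$$\|p(u)\|_4\le C\|p(x)\|_8\le C\|p(x)\|_1\le C\|p(u)\|_2 .$$

Interpolation yields the first part of (2.3). The same comparison holds for homogeneous quadratics. Applied to squares of linear forms, it gives $cR\preceq S\preceq CR$.

The small-ball bound gives $E\log_-^2(|p|/\|p\|_2)\le C$, which implies (2.4). For (2.5), substitute $t=p/Ep$ in

$$\log|t|\ge t-1-4(t-1)^2(1+\log_-|t|).$$

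Then use Cauchy–Schwarz, and (2.3) for the polynomial $t-1$.

Since $R\succeq c\rho\,e_1e_1^T$, there is a vector $\xi$ with $|\xi|\le1$ and $A\xi=\sqrt{c\rho}\,e_1$. Write $p(Ag)=\sum_{|\alpha|=4}p_\alpha g^\alpha$. Cauchy–Schwarz gives $p(A\xi)^2\le\sum p_\alpha^2$. The $p_\alpha$ are also the top-degree coefficients in the expansion in products of the monic orthogonal polynomials of the sources. The norms of these polynomials are bounded below, because the source densities are bounded. Thus $\sum p_\alpha^2\le C\|p(x)\|_2^2$, which proves the second part of (2.3).

Finally, put $F_0=F-(\operatorname{tr}RF)I$. Then $x^TF_0x$ has mean zero, and independence of the sources gives

$$\operatorname{Var}(u^TFu)\le C\|x^TF_0x\|_2^2\le C\operatorname{tr}(RFRF^T)+C\rho\,(\operatorname{tr}RF)^2 .$$

In the first term we may replace $R$ by $S$. Also,

$$(\operatorname{tr}RF)^2\le C\|u^TFu\|_2^2=C\operatorname{Var}(u^TFu)+C(\operatorname{tr}SF)^2 .$$

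For small $\rho$ this variance is absorbed on the left, proving (2.6). □

By (2.3), (2.4) and Jensen's inequality, nonnegative quadratic forms $p,q$ satisfy

$$c\,Ep\,Eq\le E(pq)\le\|pq\|_2\le C\,Ep\,Eq. \tag{2.7}$$

The lemma also shows that $\delta$ is within a constant factor of the usual PCA residual, the sum of the $L-M$ smallest eigenvalues of $R$. The two differ by at most $E\big|1-|x|^2\big|\le C/\sqrt d$.

### 2.2 Control of the Output Norm

With $y=W^Tu$, direct multiplication gives

$$2I-W'^TW'=(I-\gamma yy^T)(2I-W^TW)(I-\gamma yy^T)+\gamma h\,yy^T .$$

This recovers Karhunen's bound $\|W_k\|^2\le2$, which is assumed for all states below. Put

$$B=WW^T-I,\qquad r=-Bu,\qquad b=u^TBu=|y|^2-1,\qquad \sigma=-Eb .$$

Then $\|B\|\le1$, $b^2\le|r|^2\le1$ and $J=E|r|^2$. The rule becomes

$$B'=B+\gamma(ru^T+ur^T)-\gamma(h-\gamma b)\,rr^T. \tag{2.8}$$

We have $Eu_i^2\le\rho$ and $Er_i^2\le\rho$. Therefore (2.6) and (2.7) give

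$$\operatorname{Var}(b)\le C\rho J,\qquad \sum_iE(B'_{ii}-B_{ii})^2\le C\rho J. \tag{2.9}$$

Also $E\,r_iu_i=-\lambda_iB_{ii}$. If the derivative $\dot\phi$ of a function $\phi$ has Lipschitz constant at most $C$, Taylor's formula now yields

$$E\sum_i[\phi(B'_{ii})-\phi(B_{ii})]\le-2\gamma\sum_i\lambda_iB_{ii}\dot\phi(B_{ii})+\gamma E\Big[(\gamma b-h)\sum_i\dot\phi(B_{ii})r_i^2\Big]+C\rho J. \tag{2.10}$$

Define $D=E[(h-\gamma b)|r|^2]$. Taking traces in (2.8) and summing over time gives

$$|\langle D\rangle-2\langle\sigma\rangle|\le 2M/(\gamma n). \tag{2.11}$$

The difficulty for large gains is that $h-\gamma b$ can be negative. To control this, let

$$\psi(t)=\int_0^t\min(s_+/h,1)\,ds,\qquad \omega=\sum_i\lambda_i\psi(B_{ii}).$$

The function $\psi$ is convex. On $[-1,1]$ it satisfies

$$t\dot\psi(t)\ge\psi(t)\ge\max\{t_+^2/4,\;t-h/2\}.$$

In particular,

$$\sigma_-\le\sum_i\lambda_i(B_{ii})_+\le2\sqrt\omega. \tag{2.12}$$

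**Lemma 2.** *We have*

$$\langle\omega\rangle\le C\rho\langle J\rangle,\qquad \langle D\rangle\ge(h-C\sqrt\rho)\langle J\rangle,\qquad 2\langle\sigma^2\rangle\le\langle D\rangle+C\rho\langle J\rangle+CM/n .$$

**Proof.** Taylor's formula, Jensen's inequality and (2.9) give $E\psi(b)\le\omega+C\rho J$. Moreover, $(\gamma b-h)_+\le\gamma\psi(b)$. For $\phi=\psi$, the right side of (2.10) is therefore at most

$$-2\gamma\omega+\gamma^2\omega+C\rho J=-\gamma h\,\omega+C\rho J .$$

The sum $\sum_i\psi(B_{ii})$ is nonnegative and is initially zero. Summation over time proves the first claim.

It follows that $\langle Eb_+^2\rangle\le4\langle E\psi(b)\rangle\le C\rho\langle J\rangle$. Since $D\ge hJ-\gamma E[b_+|r|]$, Cauchy–Schwarz proves the second claim.

For the third, take $\phi(t)=t^2/2$ in (2.10). We have $\sigma^2\le\sum_i\lambda_iB_{ii}^2$ and

$$E\big[|h-\gamma b|\,|r|^2\big]\le D+2\gamma E\psi(b).$$

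Since $L-4M\le\sum_iB_{ii}^2\le L$, summation over time completes the proof. □

Call $W$ *regular* if $\omega\le(h/80)^2$. Put $m=1+\gamma\sigma$. By (2.12), a regular state satisfies $39/40\le m\le3$ and $2m-\gamma\ge0.9h$. For such a state,

$$\beta:=\gamma(2m-\gamma)/m^2\in[c,1].$$

### 2.3 Growth of a Weighted Determinant

Let $\kappa\in(0,1]$ be a constant to be chosen, and assume $\rho\le\kappa/2$. Let $Z$ be diagonal, with

$$Z_{ii}=1\quad(i\le M),\qquad Z_{jj}=\lambda_j/\kappa\quad(j>M).$$

We follow $\det(W^TZW)$. These weights give the variance $\kappa$ to every nonzero minor coordinate of $Z^{-1/2}u$, which is what removes the dependence on eigenvalue gaps. If $Z$ is singular, $Z^{-1/2}$ denotes the pseudoinverse. The input lies in the range of $Z$ almost surely.

Suppose that $W^TZW$ is nonsingular. Let $P$ be the orthogonal projector onto the range of $Z^{1/2}W$, and put

$$N=I-P,\qquad v=Z^{-1/2}u,\qquad \tilde u=Z^{1/2}u .$$

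Then $Z^{1/2}W'=(I+\gamma Z^{1/2}rv^T)Z^{1/2}W$. Take an orthonormal basis of the range of $P$ whose first vector is parallel to $Pv$. The update changes only this vector. Computing its new distance from the span of the others gives

$$\Delta:=\frac{\det(W'^TZW')}{\det(W^TZW)}=q^2+\gamma^2af, \tag{2.13}$$

where

$$q=1-\gamma b-\gamma v^TN\tilde u,\qquad a=|Pv|^2,\qquad f=|N\tilde u|^2 .$$

Let $G=E\log\Delta$. Let $\nu$ be the mean squared distance of $u$ from the range of $W$, so that $\delta\le\nu\le J$.

**Lemma 3.** *For a suitable $\kappa$ depending only on $\gamma$, the following hold.*

(a) *In every state, $G\ge-C\log(1/\rho)-2\log_-|1-\gamma B_{11}|$.*

(b) *If $m-\gamma\delta\ge1/2$, then $G\ge2\log(m-\gamma\delta)-C\sqrt\rho$.*

(c) *If $W$ is regular and $\delta\le1/8$, then $G\ge2\log m-\beta\nu+c\nu-C(\delta+\rho J)$.*

**Proof.** Until their final choice, all constants are independent of $\kappa$ and of the number $\varepsilon$ introduced below. Define

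$$\tau=\sum_{i\le M}N_{ii}=\sum_{j>M}P_{jj},\qquad \ell=\sum_{i\le M}\lambda_iN_{ii},\qquad \chi=\sum_{i\le M<j}\lambda_iN_{ij}^2,$$

and $\hat\tau=\min(\tau,1)$. We claim that

$$\chi\le\ell\le\rho\tau,\qquad \ell\le\chi+\hat\tau\ell,\qquad \ell+\chi/2\le\nu. \tag{2.14}$$

Let $Q$ be the upper left $M\times M$ block of $N$. Since $N^2=N$, we have $\chi=\sum_{i\le M}\lambda_i(Q-Q^2)_{ii}$. Together with $0\preceq Q^2\preceq\hat\tau Q$, this gives the first two claims.

For the last claim, continuity lets us assume that the range of $W$ is that of a matrix $\binom IT$. Then $Q=I-(I+T^TZ_2T)^{-1}$, where $Z_2\preceq I/2$ is the lower block of $Z$. The upper left block of the projector onto the orthogonal complement of the range of $W$ is

$$I-(I+T^TT)^{-1}\succeq I-(I+2T^TZ_2T)^{-1}=2Q(I+Q)^{-1}\succeq Q+\tfrac12(Q-Q^2).$$

Summing its diagonal with the weights $\lambda_i$ completes (2.14).

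Direct calculation gives

$$0\le E\,v^TN\tilde u\le\delta+\ell,\qquad \kappa\tau\le Ea\le1+\kappa\tau,\qquad \ell\le Ef\le\ell+\delta. \tag{2.15}$$

For $F=Z^{-1/2}NZ^{1/2}$, the sum in (2.6) is

$$\sum_{i,j}(\lambda_j/Z_{jj})(\lambda_iZ_{ii})N_{ij}^2,$$

with terms having $Z_{jj}=0$ omitted. The terms with $i\le M$ contribute at most $\rho\ell+\kappa\chi$, and the others at most $\rho\delta$. With (2.9) and (2.7), we obtain

$$\operatorname{Var}(q)\le C(\rho J+\kappa\chi),\qquad E(af)\ge c\kappa\tau\ell. \tag{2.16}$$

*Part (a).* We have $q(e_1)=1-\gamma B_{11}-\gamma N_{11}$ and $\kappa\tau\ell\ge\rho^2N_{11}^2$. Thus (2.3) and (2.16) give

$$E\Delta\ge c\rho^4(1-\gamma B_{11})^2 .$$

Now apply (2.4).

*Part (b).* Suppose first that $\ell\ge C_0\sqrt{\rho/\kappa}$, with $C_0$ large. By (2.4), (2.14) and (2.16),

$$G\ge\log(c\kappa\ell^2/\rho)\ge\log9\ge2\log(m-\gamma\delta).$$

Otherwise $Eq\ge m-\gamma\delta-\gamma\ell\ge1/4$ for small $\rho/\kappa$. Applying (2.5) to $q$ then gives

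$$G\ge2\log(m-\gamma\delta)-C\sqrt{\rho/\kappa}.$$

*Part (c).* Fix a small $\varepsilon>0$. If $\nu\ge\varepsilon$, part (b) proves the claim as soon as $C\sqrt{\rho/\kappa}\le\beta\varepsilon/2$. So assume $\nu<\varepsilon$.

Split $v=v_1+v_2$ into its first $M$ coordinates and the rest. Then

$$a=1+|Pv_2|^2-p_0,\qquad p_0=\sum_{j>M}u_j^2+|Nv_1|^2+2v_2^TNv_1 .$$

The three terms of $p_0$ have means $\delta$, $\ell$ and $0$, and the last has variance at most $C\kappa\chi$. Hence $\|p_0\|_2\le C\sqrt\varepsilon$. Since $E|Pv_2|^2=\kappa\tau$, (2.7) gives a constant $c_0\in(0,1]$ such that

$$E(af)\ge(1+c_0\kappa\tau)\ell-C\sqrt\varepsilon\,\nu .$$

Put

$$\zeta=\frac{1+c_0\kappa\hat\tau}{1+c_0\kappa\tau}\le1,\qquad \tilde\Delta=q^2+\gamma^2\zeta af\le\Delta .$$

By (2.15), $\zeta\,Ea\le C$, so $\|\zeta af\|_2\le C\nu$. Also $\operatorname{Var}(q^2)\le C\operatorname{Var}(q)$ by (2.3). Therefore

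$$E\tilde\Delta\ge m^2-\gamma(2m-\gamma)\ell+c_0\gamma^2\kappa\hat\tau\ell-C(\delta+\sqrt\varepsilon\,\nu),$$

$$\operatorname{Var}(\tilde\Delta)\le C(\rho J+\kappa\chi+\nu^2).$$

The lower bound for the mean is $m^2+O(\nu)$. Applying (2.5) and expanding the logarithm gives

$$G\ge2\log m-\beta\nu+\big[\beta(\nu-\ell)+c\kappa\hat\tau\ell-C\kappa\chi\big]-C(\delta+\rho J+\sqrt\varepsilon\,\nu).$$

By (2.14), $\chi\le2(\nu-\ell)$ and $\nu\le3(\nu-\ell)+\hat\tau\ell$. For small enough $\kappa$, the bracket is thus at least $c\kappa\nu$. Fix such a $\kappa$. Then choose $\varepsilon$ with $C\sqrt\varepsilon\le c\kappa/2$, and finally take $d_0$ large. □

A single step can make the determinant arbitrarily small. The next lemma shows that the losses in irregular states are negligible on average. Let $1_{\rm irr}$ be the indicator of these states, and let $1_{\rm reg}=1-1_{\rm irr}$.

**Lemma 4.** *Each $\log\det(W_k^TZW_k)$ is integrable, and*

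$$\langle1_{\rm irr}(1+G_-)\rangle\le C\sqrt\rho\,\langle J\rangle .$$

**Proof.** Put $t=1-\gamma B_{11}$ and $p(u)=1-\gamma B'_{11}$. By (2.8), $p$ is an even polynomial of degree at most four, and $Ep=t+O(\rho)$. Hence $\|p\|_2\ge1/4$ if $|t|>1/2$.

Suppose that $|t|\le1/2$. The input $u=e_1$ multiplies the first row of $W$ by $t$, so it gives $B'_{11}\le0$ and $p(e_1)\ge1$. Thus $\|p\|_2\ge c\rho^2$ by (2.3). In both cases, (2.4) and the bound $|p|\le3$ give

$$E\log_-|1-\gamma B'_{11}|\le C\log(1/\rho). \tag{2.17}$$

The determinants are bounded above, so integrability follows by induction from (2.17) and Lemma 3(a). At the first step we use $B_{11}\le0$.

The initial state is regular, and by (2.8) one step changes $\omega$ by at most $C\rho$. If $W_{k+1}$ is irregular, then $\omega(W_k)\ge c$. Conditioning on $W_k$, and using (2.17), Lemma 3(a) and Markov's inequality, we get

$$\langle1_{\rm irr}(1+G_-)\rangle\le C\log(1/\rho)\langle\omega\rangle\le C\rho\log(1/\rho)\langle J\rangle .$$

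This proves the lemma. □

### 2.4 Proof of Theorem 1

Let $\Delta_0$ and $G_0$ be the analogues of $\Delta$ and $G$ for $Z=I$. If $f_0$ is the squared distance of $u$ from the range of $W$, then (2.13) becomes

$$\Delta_0=(1-\gamma b)^2-\gamma(h-2\gamma b)f_0 .$$

In particular, $G_0\le C$.

We always have $\det(W^TZW)\le\det(W^TW)\le2^M$. Initially, the first determinant is at least $\det(V^TW_1)^2$ and the second is at most one. Telescoping gives $\langle G\rangle\le\Lambda/n$ and $\langle G-G_0\rangle\le\Lambda/n$. By Lemma 4,

$$\max\big\{\langle1_{\rm reg}G\rangle,\ \langle1_{\rm reg}(G-G_0)\rangle\big\}\le\Lambda/n+C\sqrt\rho\,\langle J\rangle. \tag{2.18}$$

*Proof of (2.1).* Since $J\le1$, we may assume $\delta\le1/8$. Put

$$\mathcal R=\delta+\Lambda/n+\sqrt\rho\,\langle J\rangle .$$

By (2.6), $\operatorname{Var}(f_0)\le C\rho\nu$. Together with (2.9), this gives $E\Delta_0=m^2-\gamma(2m-\gamma)\nu+O(\rho J)$. In regular states, Jensen's inequality therefore yields

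$$G_0\le2\log m-\beta\nu+C\rho J .$$

Subtracting this from Lemma 3(c), and using (2.18) and Lemma 4, we find

$$\langle\nu\rangle\le C\mathcal R .$$

Thus the subspace is accurate. To pass to the weights, use Lemma 3(c) and (2.18) once more, obtaining $\langle1_{\rm reg}\log m\rangle\le C\mathcal R$. In regular states,

$$2\log m\ge2\gamma\sigma-\gamma^2\sigma^2-C\sigma_-^2 .$$

By (2.12) and Lemmas 2 and 4, it follows that $2\langle\sigma\rangle\le\gamma\langle\sigma^2\rangle+C\mathcal R$. Now (2.11) and the third claim of Lemma 2 give

$$\langle D\rangle\le\frac\gamma2\langle D\rangle+C\mathcal R .$$

Since $\gamma<2$, we get $(h-C\sqrt\rho)\langle J\rangle\le\langle D\rangle\le C\mathcal R$. Absorbing the multiples of $\sqrt\rho\,\langle J\rangle$ proves (2.1).

*Proof of (2.2).* We may assume $\delta<h/(2+\gamma)$. Then $t:=\gamma\delta<0.35$, so Lemma 3(b) applies in all regular states. In these states,

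$$\log(1-t+\gamma\sigma)\ge\log(1-t)+\alpha\sigma-C\sigma_-,\qquad \alpha=\log\frac{1+\gamma-t}{1-t}.$$

For $0\le\sigma\le1$ this is concavity, and for $\sigma<0$ it is a Lipschitz bound. Since $\langle\sigma_-\rangle\le C\sqrt\rho$, (2.18) and Lemma 4 give

$$\alpha\langle\sigma\rangle\le-\log(1-t)+C(\sqrt\rho+\Lambda/n).$$

The logarithmic mean lies between the geometric and arithmetic means. Hence

$$-\log(1-t)\le\frac t{\sqrt{1-t}}\le\frac{(2+\gamma)t}{2+\gamma-2t}\le\Big(1+\frac\gamma2\Big)\delta\,\alpha .$$

The middle inequality holds whenever $t\le h(2+\gamma)/4$, which follows from $t<\gamma h/(2+\gamma)$. Thus

$$2\langle\sigma\rangle\le(2+\gamma)\delta+C(\sqrt\rho+\Lambda/n).$$

Combining this with (2.11) and the second claim of Lemma 2 proves (2.2).

*Inputs of rank $M$.* Here $\delta=0$, and (2.1) gives $\sum_k\mathbb EJ(W_k)\le C\Lambda$. Hence $J(W_k)\to0$ almost surely, which means that $W_kW_k^TV\to V$. The matrices $W_kW_k^T$ are bounded, symmetric and of rank at most $M$, so they converge to $VV^T$. □

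## 3 An Exact Formula for the Error

The accuracy of (2.2) can be judged in a case where the limiting error can be computed. Let

$$\theta=\sum_{M<i\le\min(2M,L)}\lambda_i .$$

This is small when the residual variance is spread over many more than $M$ directions, even if $\delta$ is large.

**Theorem 2.** *Under the assumptions of Theorem 1,*

$$\Big|\langle J\rangle-\frac{2\delta}{2-\gamma(1-\delta)}\Big|\le C\Big(\theta+\frac1{\sqrt d}+\frac\Lambda n\Big). \tag{3.1}$$

**Proof.** Both terms on the left lie in $[0,1]$, so we may assume $\theta\le1/5$. The numbers $\min\{(WW^T)_{ii},1\}$ lie in $[0,1]$ and have sum at most $2M$. By (2.12),

$$1-\sigma=\sum_i\lambda_i(WW^T)_{ii}\le1-\delta+\theta+2\sqrt\omega .$$

Thus $(\sigma-\delta)_-\le\theta+2\sqrt\omega$. In regular states $m-\gamma\delta=1+\gamma(\sigma-\delta)\ge1/2$, and Lemma 3(b) gives

$$G\ge c(\sigma-\delta)_+-C(\sigma-\delta)_--C\sqrt\rho .$$

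It follows from (2.18) and Lemmas 2 and 4 that

$$\langle|\sigma-\delta|\rangle\le C(\theta+\sqrt\rho+\Lambda/n).$$

By (2.9), $E|b+\delta|\le|\sigma-\delta|+C\sqrt\rho$. Therefore

$$D=(h+\gamma\delta)J+O(|\sigma-\delta|+\sqrt\rho).$$

Substitution in (2.11) proves (3.1). □

The limit in (3.1) has the form of the classical steady-state error of the least mean squares filter, $J_{\min}/(1-\mu\operatorname{tr}R_y/2)$. Here $\mu$ is replaced by $\gamma$, and the regressor power $\operatorname{tr}R_y$ by the variance $1-\delta$ of the principal components.

As an example, take Gaussian inputs with $M$ equal covariance eigenvalues of sum $1-\delta_0$, and $M^2$ equal eigenvalues of sum $\delta_0$. As $M\to\infty$, we have $d\to\infty$, $\theta\to0$ and $\delta\to\delta_0$. Letting $\delta_0\to0$ afterward shows that the factor in (2.2) cannot be reduced below $2/(2-\gamma)$. Thus the relative excess error allowed by (2.2), namely $2\gamma/(2-\gamma)$, is at most twice the best possible.

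## 4 Failure Near and Above the Stability Bound

The following result holds without any assumption on the effective rank.

**Theorem 3.** *Let the inputs follow the model of Section 2, with $L\ge2$ and $R$ nonsingular. Suppose that $W_1W_1^T$ is not a multiple of the identity.*

(a) *If $\gamma>2$, then $\sup_k\|W_k\|=\infty$ almost surely.*

(b) *If $M=L$, there is a $\gamma_0<2$, depending only on the input distribution, such that $\Pr(W_kW_k^T\to I)=0$ for every $\gamma>\gamma_0$.*

**Proof.** By (2.8), $Y_k=W_kW_k^T$ is a Markov chain. An input along an eigenvector of $Y$ changes only the corresponding eigenvalue, by the map $s\mapsto s(1+\gamma-\gamma s)^2$. The three matrices

$$Y_*=0,\qquad I,\qquad(1+2/\gamma)I$$

are fixed under every input.

If $Y\ne Y_*$, a suitable eigenvector of $Y$ gives $Y'\ne Y_*$, because $L\ge2$. By analyticity, almost every input does so. The law of $u$ is absolutely continuous on the sphere, so almost surely the chain never hits any $Y_*$.

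Next we linearize in $H=Y-Y_*$. Split $H$ into its $(u,u)$, $(u,u^\perp)$ and $(u^\perp,u^\perp)$ blocks. One step multiplies them by the following factors.

| $Y_*$ | $(u,u)$ | $(u,u^\perp)$ | $(u^\perp,u^\perp)$ |
|---|---|---|---|
| $0$ | $(1+\gamma)^2$ | $1+\gamma$ | $1$ |
| $I$ | $1-2\gamma$ | $1-\gamma$ | $1$ |
| $(1+2/\gamma)I$ | $5+2\gamma$ | $1+\gamma$ | $1$ |

For $\gamma\ge2$, the linearized step never decreases $\|H\|_F$, and it increases $\|H\|_F$ whenever $u^THu\ne0$. By compactness, the mean increment of $\log\|H\|_F$ has a positive lower bound. By continuity, this persists for $\gamma$ slightly below 2.

In a small punctured neighborhood of $Y_*$, the true increments of $\log\|H\|_F$ are therefore bounded and have uniformly positive conditional mean. The strong law for martingales excludes convergence to $Y_*$. This proves (b).

Now let $\gamma>2$. Repeating one input $u$ multiplies $y=W^Tu$ by $1+\gamma-\gamma|y|^2$ at each step. The signed length of $y$ thus follows the cubic map $t\mapsto(1+\gamma)t-\gamma t^3$, and it tends to infinity once $t^2>1+2/\gamma$. The squared critical values equal $4(1+\gamma)^3/(27\gamma)$. They exceed this level, because

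$$4(1+\gamma)^3-27(\gamma+2)=(\gamma-2)(2\gamma+5)^2>0 .$$

If all critical orbits of a polynomial escape, its points with bounded orbits form a totally disconnected set (Carleson and Gamelin 1993, Section III.4). When $Y$ is not a multiple of $I$, the values $u^TYu$ fill an interval. Some repeated input then drives the weights to infinity. A multiple of $I$ other than the three $Y_*$ ceases to be one after a single step.

Fix $K$. The law of $u$ has full support. By continuity, each $Y$ other than the $Y_*$ has a neighborhood from which the chain exceeds the norm $K$ within a fixed number of steps, with probability bounded below. Take a countable cover by such neighborhoods. By the conditional Borel–Cantelli lemma, almost every trajectory bounded by $K$ has no limit points except the $Y_*$.

Steps are uniformly small near these three points, so such a trajectory converges to one of them. We have shown that this has probability zero. Letting $K$ run through the integers proves (a). □

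Part (b) shows that Theorem 1 is false at $\gamma=2$, and that its threshold $d_0$ must tend to infinity as $\gamma$ approaches 2. Part (a) shows that the explosion Karhunen (1994) observed at $\gamma=2+10^{-9}$ is the almost sure behavior for inputs of this kind.

## 5 Concluding Remarks

For linear mixtures of independent log-concave sources, the largest useful gain of Oja's subspace rule approaches Karhunen's stability bound as the effective rank grows. The rule then approximates PCA within a constant factor, without orthonormalization, a gain schedule or knowledge of the spectrum. For a fixed nonsingular distribution with $M=L\ge2$, convergence is lost strictly before the bound, in agreement with the simulation for two neurons.

Three questions remain. The proof gives a large value of $d_0$, and its true growth near $\gamma=2$ is unknown. When $\delta>0$, our bounds concern time averages, and we have not bounded the error at a prescribed iteration. Finally, we do not know whether $2+\gamma$ in (2.2) can be replaced by 2 for all spectra.
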